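# EXACT CONDITIONS FOR REACHING THE FUSION CENTER BELIEF IN DISTRIBUTED SEQUENTIAL ESTIMATION OF GAUSSIAN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a fixed network of agents that observe a linear model in Gaussian noise of known covariance and combine their statistics by running consensus. A theorem of Wang and Djurić states that, for finitely many parameters and bounded regressors, the Kullback-Leibler divergence between each agent's belief and the posterior of a fusion center vanishes. We give a necessary and sufficient condition for this conclusion. The regressors may be unbounded and chosen by feedback, and with a Gaussian prior there may be infinitely many parameters.

The upper limit of the worst agent's divergence lies almost surely between $\kappa$ and $\Gamma\kappa$. Here $\kappa$ is an explicit index of the predictive variances, and $\Gamma$ depends only on the consensus weights. The lower bound applies to every protocol in which agents do not see one another's current data, and neither constant can be improved. The result holds for prior-almost every parameter under feedback, and for every square-summable parameter without feedback. For a Gaussian prior and a bounded set of admissible regressors, we compute the largest possible $\kappa$ from Kolmogorov widths. For bounded regressors in finite dimension, we find the sharp order of excitation that gives convergence at every parameter under feedback.

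***Index Terms***— Running consensus, Bayesian estimation, Kullback-Leibler divergence, adaptive designs, Gaussian processes.

## 1. INTRODUCTION

This paper concerns cooperative agents that learn the parameters of a linear model from streams of private measurements. Between two measurements, each agent has one exchange with its neighbors. We ask when the agents' beliefs approach, in Kullback-Leibler (KL) divergence, the posterior of a fusion center that sees all the data. For this, the estimates must agree to within a vanishing fraction of the posterior standard deviation in every direction.

Running consensus was introduced in [1]. Wang and Djurić [2] applied it to linear models and stated KL convergence for bounded regressors. They treated unknown noise covariances in [3]. Asymptotically efficient distributed estimators for globally observable models appear in [4], and KL bounds for finite parameter sets in [5]. Distributed Bernstein–von Mises theorems for i.i.d. data in finite dimension are proved in [6]. For feedback regressors, [7] proves consistency of distributed least squares under a cooperative form of the Lai–Wei condition $\log\lambda_{\max}=o(\lambda_{\min})$ on the information matrix [8]. Consensus on the same statistics is used for Gaussian processes in [9].

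We strengthen Theorem 2 of [2] in four ways.

- Theorem 1 determines the upper limit of the divergence up to optimal constants, for almost every parameter under feedback and for every square-summable parameter without it. In these cases, running consensus reaches the fusion center whenever any protocol does.
- Theorem 2 identifies the bounded sets of regressors on which this always happens under a Gaussian prior. They include all bounded sets in finite dimension, and point measurements of any sample-continuous Gaussian process on a compact metric space. No excitation is needed.
- Theorem 3 treats every fixed parameter under feedback. For bounded regressors in finite dimension, $\log(2+\lambda_{\max})=o(\lambda_{\min}^2)$ suffices, and this order is sharp. The condition is weaker than that of [7, 8], and it can hold when the fusion center is inconsistent.
- Theorem 4 shows, for a Gaussian prior and bounded regressors, that the expected cumulative divergence has the order of the information gain. The constants do not depend on the dimension.

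The argument in [2] uses unbounded growth of the precision matrix and treats the Gaussian statistics as bounded. Our proofs do not rely on it, but they borrow several known tools. The series defining $\kappa$ comes from the classical criterion for independent Gaussian variables to tend to zero [10]. Counting large predictive variances by a determinant is the elliptical potential count, as in [11]. The low-rank splitting of that determinant follows [12, 13], and the comparison of greedy selection with widths follows [14]. The mixture martingale is that of [15]. Example 3 adapts the inconsistency mechanism of [8].

Section 2 describes the model and Section 3 the algorithm. Section 4 contains the theorems and their proofs. Section 5 proves sharpness by examples, and Section 6 concludes.

## 2. PROBLEM STATEMENT

There are $N\ge2$ agents $A_1,\dots,A_N$. At time $t=1,2,\dots$, agent $A_i$ knows its regressor $H_i[t]$ and observes

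$$y_i[t]=H_i[t]\theta+w_i[t]\in\mathbb R^M. \tag{1}$$

The noises are independent centered Gaussian vectors with locally known, positive definite covariances. Each agent can whiten its data, so we take these covariances to be $I$. The symbols $H[t],y[t],w[t]$ denote the quantities of all agents stacked together.

The number $K$ of parameters may be infinite. The rows of $H_i[t]$ belong to $\mathcal H$, which is $\mathbb R^K$ or the space of square-summable sequences. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

A *design* gives $H[t]$ as a measurable function of $y[1],\dots,y[t-1]$ and of auxiliary variables $\zeta[1],\dots,\zeta[t]$. The auxiliary variables are independent of $\theta$ and the noise. Let $\mathcal F_t$ be the $\sigma$-field generated by all these arguments. The design is *open loop* if it does not use the observations.

The prior has mean zero and precision $\nu I$, where $\nu\in\{0,1\}$. For $\nu=1$ it is the law $\mathbb G$ of independent standard normal coordinates. For $\nu=0$ it is the noninformative prior of [2], and we then require $K<\infty$. Put $P_i[t]=H_i[t]^\top H_i[t]$ and $s_i[t]=H_i[t]^\top y_i[t]$. The fusion center holds $\beta_{fc}[t]=\mathfrak N(\hat\theta[t],C[t])$, where

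$$D[t]=\nu I+\sum_{\tau\le t}\sum_jP_j[\tau],\quad \eta[t]=\sum_{\tau\le t}\sum_js_j[\tau],\quad C[t]=D[t]^{-1},\quad \hat\theta[t]=C[t]\eta[t]. \tag{2}$$

Let $t_0$ be the first time at which $D[t]$ is invertible. Thus $t_0=0$ if $\nu=1$. If $\nu=0$, all statements refer to the event $t_0<\infty$, outside which there is no posterior.

We write $\mathbb P_\theta$ for the law with a fixed $\theta\in\mathcal H$, and $\mathbb P_{\mathbb G}$ for the law with $\theta\sim\mathbb G$. When $K<\infty$, a statement holds $\mathbb P_{\mathbb G}$-a.s. exactly when it holds $\mathbb P_\theta$-a.s. for Lebesgue-almost every $\theta$.

When $K=\infty$ and $\theta\sim\mathbb G$, the expression $h^\top\theta$ is an a.s. convergent series. This remains true for $\mathcal F_t$-measurable $h$. Indeed, by induction, the law of $\theta$ given $\mathcal F_t$ is $\beta_{fc}[t-1]$, which has a density with respect to $\mathbb G$. The Gaussian beliefs in this paper differ from $\mathbb G$ only on the finite-dimensional span of the rows used so far. The usual formula for their KL divergence therefore applies.

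Our results are expressed through the largest predictive variance

$$\ell[t]=\max_j\big\|H_j[t]C[t-1]H_j[t]^\top\big\|\qquad(t>t_0),$$

with $\ell[t]=0$ for $t\le t_0$, and through the index

$$\kappa=\inf\Big\{\varepsilon>0:\ \sum_te^{-\varepsilon/\ell[t]}<\infty\Big\}. \tag{3}$$

Here $e^{-\varepsilon/0}=0$ and $\inf\emptyset=\infty$. The index is random in general, and $\kappa<\infty$ implies $\ell[t]\to0$. For example, $\ell[t]\log t\to c$ gives $\kappa=c$.

## 3. DISTRIBUTED ESTIMATION

Let $Q=(q_{ij})$ be a nonnegative weight matrix compatible with the network. We assume that it is doubly stochastic and that the spectral radius $\rho$ of $Q-\mathbf 1\mathbf 1^\top/N$ is less than one. Symmetry is not required. The running consensus of [2] starts from $D_i[0]=\nu I$ and $\eta_i[0]=0$, and iterates

$$D_i[t]=\sum_jq_{ij}D_j[t-1]+NP_i[t],\qquad \eta_i[t]=\sum_jq_{ij}\eta_j[t-1]+Ns_i[t]. \tag{4}$$

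The belief of $A_i$ is $\beta_i[t]=\mathfrak N(\hat\theta_i[t],D_i[t]^{-1})$, with $\hat\theta_i[t]=D_i[t]^{-1}\eta_i[t]$. The inverse exists for all large $t$, because high powers of $Q$ have positive entries. We study

$$J[t]=\max_iD_{KL}\big(\beta_i[t]\,\|\,\beta_{fc}[t]\big).$$

Let $a_i[k]\in\mathbb R^N$ have entries $a_{ij}[k]=N(Q^k)_{ij}-1$. Solving (4) gives

$$D_i[t]-D[t]=\sum_{\tau\le t}\sum_ja_{ij}[t-\tau]P_j[\tau],\qquad \eta_i[t]-\eta[t]=\sum_{\tau\le t}\sum_ja_{ij}[t-\tau]s_j[\tau]. \tag{5}$$

The numbers $\alpha_i[k]=\|a_i[k]\|$ decay geometrically, so

$$\Gamma=\max_i\Big(\sum_{k\ge0}\alpha_i[k]\Big)^2$$

is finite. For symmetric $Q$ we have $\Gamma\le N(N-1)/(1-\rho)^2$.

For lower bounds we allow far more communication. A *protocol* is any rule that gives $A_i$ a belief at time $t$, Gaussian or not, as a measurable function of $H_i[t]$, $y_i[t]$ and the entire past $(H[\tau],y[\tau])_{\tau<t}$ of the network. We write $\tilde J[t]$ for the analogue of $J[t]$. Running consensus is a protocol, and so is forwarding all raw data.

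## 4. ANALYSIS

For $t>t_0$, define $r[t]=y[t]-H[t]\hat\theta[t-1]$ and $z[t]=\sqrt{\ell[t]}\,\|r[t]\|$. From (2) and the definition of $\ell$,

$$D[t-1]\preceq D[t]\preceq(1+N\ell[t])D[t-1],\qquad \hat\theta[t]-\hat\theta[t-1]=C[t]H[t]^\top r[t]. \tag{6}$$

Consequently, for $s\ge\tau-1\ge t_0$,

$$\|H_j[\tau]C[s]^{1/2}\|^2\le\ell[\tau],\qquad \|H[\tau]C[s]^{1/2}\|^2\le N\ell[\tau]. \tag{7}$$

A superscript $\circ$ marks a quantity computed from the same data with $\nu=1$. For either prior and $t\ge t_0$,

$$C^\circ[t]\preceq C[t]\preceq(1+\|C[t_0]\|)\,C^\circ[t]. \tag{8}$$

The first lemma reduces the network problem to the innovations of the fusion center.

**Lemma 1** *On every path with $\ell[t]\to0$ and $\limsup z[t]<\infty$,*

$$\limsup_{t\to\infty}J[t]\le\frac\Gamma2\limsup_{t\to\infty}z[t]^2.$$

*Proof:* Fix $i$ and set

$$\Delta[t]=C[t]^{1/2}(D_i[t]-D[t])C[t]^{1/2},\qquad g[t]=C[t]^{1/2}\big(\eta_i[t]-D_i[t]\hat\theta[t]\big).$$

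Dropping the time index, we have $D^{1/2}(\hat\theta_i-\hat\theta)=(I+\Delta)^{-1}g$. With $b=\|(I+\Delta)^{-1}\|$,

$$\begin{aligned}2D_{KL}(\beta_i\|\beta_{fc})&=\operatorname{tr}\big((I+\Delta)^{-1}-I\big)+\log\det(I+\Delta)+\|(I+\Delta)^{-1}g\|^2\\&\le b\|\Delta\|_F^2+b^2\|g\|^2.\end{aligned} \tag{9}$$

Here we used $\log(1+x)-x/(1+x)\le x^2/(1+x)$ for $x>-1$.

Suppose first that $t_0=0$. Each $P_j[\tau]$ has rank at most $M$, so (5) and (7) give

$$\|\Delta[t]\|_F\le\sqrt{NM}\sum_{\tau\le t}\alpha_i[t-\tau]\ell[\tau]. \tag{10}$$

Since $\eta[t]=D[t]\hat\theta[t]$, (5) also gives

$$g[t]=\sum_{\tau\le t}\sum_ja_{ij}[t-\tau]\,C[t]^{1/2}H_j[\tau]^\top\big(y_j[\tau]-H_j[\tau]\hat\theta[t]\big).$$

By (6), the stacked residual is

$$y[\tau]-H[\tau]\hat\theta[t]=r[\tau]-\sum_{s=\tau}^tH[\tau]C[s]H[s]^\top r[s].$$

By (7), the $s$th term of the last sum has norm at most $N\sqrt{\ell[\tau]}\,z[s]$. Using (7) again, and the Cauchy–Schwarz inequality in $j$,

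$$\|g[t]\|\le\sum_{\tau\le t}\alpha_i[t-\tau]\Big(z[\tau]+N\ell[\tau]\sum_{s=\tau}^tz[s]\Big). \tag{11}$$

Now $z$ is bounded, $\ell[t]\to0$, and $\sum_k(k+1)\alpha_i[k]<\infty$. Hence $\|\Delta[t]\|_F\to0$, $b\to1$, and $\limsup\|g[t]\|\le\sqrt\Gamma\limsup z[t]$. The claim follows from (9).

If $t_0>0$, the same bounds cover the terms with $\tau>t_0$. By (6) and (7),

$$\|\hat\theta[s]-\hat\theta[s-1]\|\le\sqrt{N\|C[t_0]\|}\,z[s]\qquad(s>t_0),$$

so $\hat\theta[t]=O(t)$. Each of the finitely many remaining terms of $\Delta[t]$ and $g[t]$ is therefore $O(t\,\alpha_i[t-\tau])$, and tends to zero. □

We use Lévy's conditional Borel–Cantelli lemma [16]. It states that if $(\mathcal G_t)$ is a filtration and $E_t\in\mathcal G_{t+1}$, then a.s. infinitely many $E_t$ occur if and only if $\sum_t\mathbb P(E_t\mid\mathcal G_t)=\infty$. We also use two Gaussian tail bounds. For a standard normal $\xi$ and each $0<s<1$, there is a $c$ such that for all $x\ge0$,

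$$\mathbb P(\xi^2>2x)\ge c^{-1}e^{-(1+s)x},\qquad \mathbb P(\chi^2_{NM}>2x)\le c\,e^{-(1-s)x}. \tag{12}$$

**Lemma 2** *Let $\mathcal G_t\supseteq\mathcal F_t$ be a filtration, and let $x[t]\in\mathbb R^{NM}$ be $\mathcal G_{t+1}$-measurable. Suppose that for $t>t_0$, given $\mathcal G_t$, $x[t]$ is centered Gaussian with covariance at most $(1+N\ell[t])I$. Then a.s.*

$$\limsup_{t\to\infty}\ell[t]\,\|x[t]\|^2\le2\kappa.$$

*For a deterministic design, it suffices that the unconditional laws have this form.*

*Proof:* Fix rationals $0<\varepsilon'<\varepsilon$. On $\{\kappa<\varepsilon'\}$ we have $\ell[t]\to0$. Thus (12) gives, for large $t$,

$$\mathbb P\big(\ell[t]\|x[t]\|^2>2\varepsilon\mid\mathcal G_t\big)\le c\,e^{-\varepsilon'/\ell[t]}.$$

The right side is summable by (3), and Lévy's lemma applies. For a deterministic design, use the ordinary Borel–Cantelli lemma. □

We can now prove the main result.

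**Theorem 1** *Consider any design in the model of Section 2.*

*(a) For every protocol, $\limsup_t\tilde J[t]\ge\kappa$ a.s., under $\mathbb P_{\mathbb G}$ and under every $\mathbb P_\theta$.*

*(b) Running consensus satisfies*

$$\kappa\le\limsup_{t\to\infty}J[t]\le\Gamma\kappa \tag{13}$$

*a.s. under $\mathbb P_{\mathbb G}$. If the design is open loop, (13) also holds a.s. under every $\mathbb P_\theta$.*

*In the cases of (b), the events $\{J[t]\to0\}$ and $\{\kappa=0\}$ therefore coincide up to a null set.*

*Proof:* (a) Let $\mathcal G_t=\mathcal F_t\vee\sigma(\theta)$, and suppose $\ell[t]>0$. Choose, $\mathcal F_t$-measurably, an agent $j$ and a unit vector $u$ such that $h=H_j[t]^\top u$ satisfies $h^\top C[t-1]h=\ell[t]$. Put $\xi=u^\top w_j[t]$ and $v=h^\top C[t]h$.

Condition on $\mathcal G_t$ and on the components of $w[t]$ orthogonal to $\xi$. Then $\xi$ is standard normal, and $h^\top\hat\theta[t]$ equals $v\xi$ plus a constant. The belief of an agent $i\ne j$ is fixed by this conditioning.

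Passing to the marginal of $h^\top\theta$ cannot increase the divergence. A law with mean $\mu$ has divergence at least $(\mu-m)^2/(2v)$ from $\mathfrak N(m,v)$, and a law without a mean has infinite divergence. So either $\tilde J[t]=\infty$ or

$$\tilde J[t]\ge\frac v2(\xi-\xi_0)^2\ge\frac{\ell[t]}{2(1+N\ell[t])}(\xi-\xi_0)^2, \tag{14}$$

where $\xi_0$ is fixed by the conditioning. The second inequality follows from (6).

Among intervals of a given length, the centered one has the largest standard normal probability. For rationals $0<\varepsilon<\varepsilon'$, (12) thus gives a constant $c>0$ with

$$\mathbb P(\tilde J[t]>\varepsilon\mid\mathcal G_t)\ge\mathbb P\big(\xi^2>2\varepsilon(N+1/\ell[t])\mid\mathcal G_t\big)\ge c\,e^{-\varepsilon'/\ell[t]}.$$

On $\{\kappa>\varepsilon'\}$ these terms have infinite sum. By Lévy's lemma, $\tilde J[t]>\varepsilon$ infinitely often there. This proves (a).

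(b) By (a) and Lemma 1, it suffices to show that a.s. on $\{\kappa<\infty\}$,

$$\limsup_{t\to\infty}z[t]^2\le2\kappa. \tag{15}$$

Under $\mathbb P_{\mathbb G}$ and given $\mathcal F_t$, the vector $r^\circ[t]$ is centered Gaussian with covariance $I+H[t]C^\circ[t-1]H[t]^\top$. By (7) and (8), Lemma 2 applies to it. This proves (15) for $\nu=1$.

For $\nu=0$ we have $\hat\theta[t]-\hat\theta^\circ[t]=C[t]\hat\theta^\circ[t]$. The martingale $\hat\theta^\circ[t]=\mathbb E_{\mathbb G}(\theta\mid\mathcal F_{t+1})$ is a.s. bounded. Hence, on $\{\kappa<\infty\}$,

$$\|r[t]-r^\circ[t]\|\le\sqrt{N\ell[t]\,\|C[t_0]\|}\;\|\hat\theta^\circ[t-1]\|\to0,$$

and (15) follows again.

Finally, fix $\theta\in\mathcal H$ and an open loop design. Conditioning on the auxiliary variables makes the design deterministic. With $S[t]=\sum_{\tau\le t}H[\tau]^\top w[\tau]$,

$$\hat\theta[t]-\theta=C[t](S[t]-\nu\theta). \tag{16}$$

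Thus $r[t]$ is Gaussian, and its mean $\nu H[t]C[t-1]\theta$ has norm at most $\sqrt{N\ell[t]}\,\|\theta\|$. Its covariance is

$$I+H[t]C[t-1](D[t-1]-\nu I)C[t-1]H[t]^\top\preceq(1+N\ell[t])I.$$

The mean tends to zero if $\kappa<\infty$. Lemma 2, applied to the centered vector, gives (15). □

We next evaluate $\kappa$ when each $H_i[t]$ must lie in a given nonempty set $\mathcal T$ of matrices. Write $\Pi_V$ for the orthogonal projection onto a subspace $V\subseteq\mathcal H$. The Kolmogorov widths of $\mathcal T$ are

$$d_n=\inf_{\dim V\le n}\ \sup_{H\in\mathcal T}\|H(I-\Pi_V)\|.$$

**Theorem 2** *Let $\nu=1$ and $L=\sup_{H\in\mathcal T}\|H\|<\infty$, and put*

$$\omega=\limsup_{n\to\infty}d_n^2\log n.$$

*Every design with values in $\mathcal T$ has $\kappa\le\omega$ on every path. Some deterministic design with values in $\mathcal T$ has $\kappa=\omega$.*

*Proof:* Fix $n$ and $d>d_n$. Choose $V$ with $\dim V\le n$ and $\|H(I-\Pi_V)\|\le d$ on $\mathcal T$. Suppose $\ell[t]>\delta$ at times $t_1<\dots<t_m$. Let $h_p$ be the vector $h$ chosen at time $t_p$ in the proof of Theorem 1(a), and let $B$ have columns $h_1,\dots,h_m$. Since $I+\sum_{p'<p}h_{p'}h_{p'}^\top\preceq D[t_p-1]$, the matrix determinant lemma gives

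$$\log\det(I+B^\top B)\ge m\log(1+\delta).$$

Write $B^\top B=X+Y$, where $X=B^\top\Pi_VB$. Then $X$ has rank at most $n$ and trace at most $mL^2$, while $Y\succeq0$ has trace at most $md^2$. Concavity of $\log\det$ and the inequality $\log(1+x)\le\sqrt x$ give

$$\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y\le L\sqrt{mn}+md^2.$$

Let $d\downarrow d_n$. Whenever $\log(1+\delta)>d_n^2$, we obtain

$$m(\delta):=\#\{t:\ell[t]>\delta\}\le\frac{nL^2}{(\log(1+\delta)-d_n^2)^2}. \tag{17}$$

If $\omega<\omega'<\infty$, take $n=\lceil e^{\omega'/\delta}\rceil$. As $\delta\to0$ we have $d_n^2\le(\omega/\omega'+o(1))\delta$, so $m(\delta)=O(\delta^{-2}e^{\omega'/\delta})$. For $\varepsilon>\omega'$, it follows that

$$\sum_te^{-\varepsilon/\ell[t]}=\int_0^\infty\varepsilon e^{-\varepsilon x}m(1/x)\,dx \tag{18}$$

is finite. Thus $\kappa\le\omega$.

For the converse, let all agents use the same matrix at each time. Let $V_t$ be the span of the rows used before time $t$, so that $\dim V_t\le Mt$. At time $t$, choose $H\in\mathcal T$ with $\|H(I-\Pi_{V_t})\|^2\ge(1-1/t)d_{Mt}^2$. Since $C[t-1]\succeq I-\Pi_{V_t}$, we get $\ell[t]\ge(1-1/t)d_{Mt}^2$.

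For any $\varepsilon>\kappa$, the series $\sum_t\exp(-\varepsilon/d_{Mt}^2)$ therefore converges. Its terms are nonincreasing, so they are eventually at most $1/t$. This means that $d_{Mt}^2\log t\le\varepsilon$ for large $t$. Monotonicity of $d_n$ gives $\omega\le\varepsilon$. □

**Corollary 1**

*(a) Let $K<\infty$, with either prior, and let the regressors be bounded along each path. For an open loop design, $J[t]\to0$ a.s. for every $\theta$. For an arbitrary design, this holds for Lebesgue-almost every $\theta$.*

*(b) Let $\nu=1$ and let $\mathcal T$ be bounded. Then $J[t]\to0$ $\mathbb P_{\mathbb G}$-a.s. for all designs with values in $\mathcal T$ if and only if $d_n=o(1/\sqrt{\log n})$. Otherwise, a single deterministic design defeats every protocol.*

*(c) Let $f$ be a centered Gaussian process with continuous paths on a compact metric space, whose law serves as the prior. Suppose the agents measure $f$ in standard Gaussian noise at points chosen by any design. Then $J[t]\to0$ a.s.*

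*Proof:* In (a), $d_K=0$, so $\kappa^\circ=0$ on each path. By (8), $\kappa=0$ for either prior. Parts (a) and (b) now follow from Theorems 1 and 2.

In (c), expand $f(x)=h_x^\top\theta$ in an orthonormal basis of the Gaussian space spanned by $f$. The set $\mathcal T=\{h_x^\top\}$ is bounded. Fix $\varepsilon>0$. The paths are uniformly continuous and $\mathbb E\sup|f|<\infty$ [10]. By dominated convergence, the domain is a union of finitely many sets $X_1,\dots,X_p$ with $\mathbb E\sup_{X_k}f\le\varepsilon$.

Sudakov's inequality [10] states that each set $\{h_x:x\in X_k\}$ can then be covered by at most $\exp(c\varepsilon^2/\delta^2)$ balls of radius $\delta$, with $c$ universal. Take $\delta^2=2c\varepsilon^2/\log n$. For large $n$, at most $p\sqrt n\le n$ balls cover $\mathcal T$. The span of their centers shows that $d_n^2\log n\le2c\varepsilon^2$. Hence $\omega=0$. □

Part (a) contains Theorem 2 of [2] and requires no growth of $D[t]$. Under feedback it allows a null set of exceptional parameters, and Example 3 shows that such parameters exist. The next theorem gives a condition that excludes them. Let $\gamma[t]=\log\det D^\circ[t]$. For $K<\infty$, let $\lambda_{\min}[t]$ and $\lambda_{\max}[t]$ be the extreme eigenvalues of $D[t]$.

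**Theorem 3** *For every design and every $\theta\in\mathcal H$, $J[t]\to0$ holds $\mathbb P_\theta$-a.s. on the event*

$$\ell[t]^2(1+\gamma[t])\to0. \tag{19}$$

*If $K<\infty$ and the regressors are bounded, (19) holds whenever*

$$\log(2+\lambda_{\max}[t])=o\big(\lambda_{\min}[t]^2\big), \tag{20}$$

*and in particular whenever $\lambda_{\min}[t]/\sqrt{\log t}\to\infty$.*

*Proof:* We work on the event (19), and constants may depend on the path. By (8),

$$\gamma[t]-\gamma[t-1]\ge\log(1+\ell^\circ[t])\ge\log(1+\ell[t]/c).$$

If $t$ is the last time with $\ell[t]>\delta$, then $m(\delta)\log(1+\delta/c)\le\gamma[t]\le c'/\delta^2$. So $m(\delta)=O(\delta^{-3})$ as $\delta\to0$, and (18) gives $\kappa=0$.

Under $\mathbb P_\theta$, the process

$$\int\exp\Big(\vartheta^\top S[t]-\frac12\sum_{\tau\le t}\|H[\tau]\vartheta\|^2\Big)\mathbb G(d\vartheta)=\exp\Big(\frac12S[t]^\top C^\circ[t]S[t]-\frac12\gamma[t]\Big)$$

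is a nonnegative martingale, by Fubini's theorem. It is therefore a.s. bounded. Together with (8) and (16), this gives $\|D[t]^{1/2}(\hat\theta[t]-\theta)\|=O(\sqrt{1+\gamma[t]})$. By (7),

$$z[t]\le\sqrt{\ell[t]}\,\|w[t]\|+O\big(\ell[t]\sqrt{1+\gamma[t]}\big).$$

The first term tends to zero by Lemma 2, and the second by (19). Lemma 1 gives $J[t]\to0$.

Finally, let $K<\infty$ and $\|H_j[t]\|\le L$. Then $\ell[t]\le L^2/\lambda_{\min}[t-1]$ and $\gamma[t]\le K\log(1+NL^2+\lambda_{\max}[t-1])$. Hence (20) implies (19). □

The last theorem concerns finite horizons. The quantity $\frac12\mathbb E_{\mathbb G}\gamma[T]$ is the information gain, that is, the mutual information between $\theta$ and the data up to time $T$.

**Theorem 4** *Let $\nu=1$ and $\|H_j[t]\|\le L$ for a constant $L$. For every design, every protocol and every $T$,*

$$\sum_{t\le T}\mathbb E_{\mathbb G}\tilde J[t]\ge\frac{\mathbb E_{\mathbb G}\gamma[T]}{2NM(1+NL^2)},\qquad \sum_{t\le T}\mathbb E_{\mathbb G}J[t]\le c\,\mathbb E_{\mathbb G}\gamma[T],$$

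*where $c$ depends only on $Q$, $M$ and $L$. For $K<\infty$, the upper bound is at most $cK\log(1+NL^2T)$.*

*Proof:* We have $\ell[t]\le L^2$, and so

$$\frac{\ell[t]}{1+L^2}\le\gamma[t]-\gamma[t-1]\le NM\ell[t]. \tag{21}$$

Taking expectations in (14) and using (21) proves the lower bound.

For the upper bound, note that $D_i[t]\succeq I$ and that $\|D[t]-D_i[t]\|\le\sqrt{N\Gamma}L^2$ by (5). Thus $b\le1+\sqrt{N\Gamma}L^2$ in (9). The right side of (10) is the convolution of $\ell$ with a summable sequence. The right side of (11) is at most the convolution of $z$ with the summable sequence $\alpha_i[k]+NL^2\sum_{k'\ge k}\alpha_i[k']$. Young's inequality and summation over $i$ give

$$\sum_{t\le T}J[t]\le c'\sum_{t\le T}\big(\ell[t]^2+z[t]^2\big).$$

Now $\ell[t]^2\le L^2\ell[t]$ and $\mathbb E_{\mathbb G}(z[t]^2\mid\mathcal F_t)\le NM(1+L^2)\ell[t]$, so (21) gives the upper bound. The last claim follows from $\|D[T]\|\le1+NL^2T$. □

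## 5. EXAMPLES

We now prove that the constants in Theorem 1 and the order in (20) cannot be improved. Throughout, $M=1$.

In the first two examples, $\nu=1$ and $K$ is arbitrary. An agent *measures at level $\delta$* at time $t$ if it uses the row $\sqrt{\delta D_{11}[t-1]}\,e_1^\top$. When only these rows and zero rows are used, the predictive variance of such a measurement is $\delta$.

**Example 1** (*The constant 1 in Theorem 1(a) is optimal.*) Let $A_1$ measure at level $\delta=1/\log(t+1)$, and let all other rows be zero. Then $\kappa=1$. Consider the protocol in which $A_1$ holds $\beta_{fc}[t]$ and the others hold $\beta_{fc}[t-1]$. It has

$$2\tilde J[t]=\delta-\log(1+\delta)+\frac{\delta\,r_1[t]^2}{1+\delta}.$$

By (15) and Theorem 1(a), $\limsup\tilde J[t]=1$ a.s.

**Example 2** (*For every $Q$, the constant $\Gamma$ is optimal over feedback designs.*) Let $i$ attain the maximum in the definition of $\Gamma$. Write $a_i[k]=\alpha_i[k]v_k$, where $v_k$ is a unit vector orthogonal to $\mathbf 1$. Fix $m\ge1$ and $0<\sigma<1$.

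The design moves through stages $m-1,\dots,0$, starting at $m-1$. On the $n$th visit to stage $k$, all agents measure at level $1/\log(n+1)$. The visit succeeds if

$$\sqrt{\ell[t]}\,v_k^\top y[t]\ge\sqrt{2\sigma}.$$

A success at a stage $k>0$ leads to stage $k-1$. In every other case the design returns to stage $m-1$.

All agents use the same row, so $v_k^\top y[t]=v_k^\top w[t]$. By (12), the $n$th visit succeeds with conditional probability at least $c/(n+1)$. Stage $m-1$ is visited infinitely often. By Lévy's lemma and induction over the stages, every stage succeeds infinitely often a.s. The series in (3) is then $m\sum_n(n+1)^{-\varepsilon}$, so $\kappa=1$.

By (5), $D_i[t]=D[t]$. The divergence of $A_i$ therefore equals $g_1[t]^2/2$, where

$$g_1[t]=\sum_{k<t}\alpha_i[k]\sqrt{\ell[t-k]}\;v_k^\top w[t-k]\prod_{s=t-k}^t(1+N\ell[s])^{-1/2}.$$

The products are at most one, and tend to one for each fixed $k$. If stage 0 succeeds at time $t$, then stage $k$ succeeded at time $t-k$ for every $k<m$. Lemma 2 bounds the terms with $k\ge m$. Hence

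$$\limsup_{t\to\infty}\sqrt{J[t]}\ge\sqrt\sigma\sum_{k<m}\alpha_i[k]-\sum_{k\ge m}\alpha_i[k]\quad\text{a.s.}$$

The right side tends to $\sqrt\Gamma$ as $m\to\infty$ and $\sigma\to1$.

**Example 3** (*In (20), $o$ cannot be replaced by $O$.*) Let $K=2$ and $\theta=0$, with either prior. For any $A>0$ we construct a design with rows of norm at most $\sqrt2$ such that

$$\liminf_{t\to\infty}\frac{\lambda_{\min}[t]}{\sqrt{\log t}}\ge A^2,$$

while every protocol has $\limsup\tilde J[t]>0$, $\mathbb P_0$-a.s.

Agent $A_1$ uses the row $(1,x_t)$ and observes $y_t=w_1[t]$. Put $n_t=\nu+t$, $\bar x_t=\sum_{\tau\le t}x_\tau/n_t$ and $\bar y_t=\sum_{\tau\le t}y_\tau/n_t$. Let $x_t=b_t=0$ for $t<t_1$. For $t\ge t_1$, let

$$x_t=\bar x_{t-1}-b_t\operatorname{sign}(\bar y_{t-1}),\qquad b_t=A\,t^{-1/2}(\log t)^{-1/4},$$

with $\operatorname{sign}0=1$. Choose $t_1\ge2$ so large that $b_t\le1/2$ and $\sum_tb_t/t\le1/2$. Then $|\bar x_t|\le1/2$ and $|x_t|\le1$. At the times $T_k=\lceil e^{k^4}\rceil$, agent $A_2$ tosses a fresh fair coin and uses either $(0,1)$ or $(0,0)$. All other rows are zero.

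The marginal of $\theta_2$ under $\beta_{fc}[t]$ is $\mathfrak N(U_t/V_t,1/V_t)$, where

$$V=D_{22}-D_{12}^2/D_{11},\qquad U=\eta^{(2)}-D_{12}\,\eta^{(1)}/D_{11},$$

and $\eta^{(1)},\eta^{(2)}$ are the coordinates of $\eta$. By the updating formula for centered sums, the measurement of $A_1$ at time $t\ge t_1$ adds $(1-1/n_t)b_t^2$ to $V$. It adds

$$(1-1/n_t)\,b_t\big(|\bar y_{t-1}|-y_t\operatorname{sign}\bar y_{t-1}\big)$$

to $U$. A row $(0,1)$ adds $1$ to $V$ and $w_2[t]$ to $U$.

Write $s=\log t$. At most $s^{1/4}$ coins are tossed up to time $t$, so $V_t\sim2A^2s^{1/2}$. For large $t$,

$$\lambda_{\min}[t]\ge\frac{\det D[t]}{\operatorname{tr}D[t]}=\frac{V_t}{1+\bar x_t^2+V_t/n_t}\ge\frac{V_t}2.$$

This gives the stated excitation. Also $\lambda_{\max}[t]=O(t)$.

Next, $U_t$ is the sum of a centered martingale of variance $O(s^{1/2})$ and

$$X_t=\sum_{\tau=t_1}^t(1-1/n_\tau)\,b_\tau|\bar y_{\tau-1}|.$$

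Since $\mathbb E|\bar y_\tau|\sim\sqrt{2/(\pi\tau)}$, we have $\mathbb EX_t\sim c_1s^{3/4}$, with $c_1=\frac43A\sqrt{2/\pi}$. Moreover, almost everywhere,

$$|\partial X_t/\partial y_p|\le\sum_{\tau>p}\frac{b_\tau}{\tau-1}=O(p^{-1/2}).$$

The Gaussian Poincaré inequality $\operatorname{Var}X_t\le\mathbb E\|\nabla X_t\|^2$ gives $\operatorname{Var}X_t=O(s)$. At $t=T_k$, the variance of $U_t/s^{3/4}$ is thus $O(k^{-2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, $U_t\sim c_1s^{3/4}$ a.s. along these times.

Let $U',V'$ be the values at $T_k$ without the current contribution of $A_2$, and let $w=w_2[T_k]$. Then a.s.

$$w=O(\sqrt{\log k}),\qquad U'\sim c_1k^3,\qquad V'\sim2A^2k^2.$$

The two outcomes of the coin give the fusion center the means $U'/V'$ and $(U'+w)/(V'+1)$ for $\theta_2$, each with precision at least $V'$. Their difference $R_k$ satisfies

$$\sqrt{V'}\,R_k=\frac{\sqrt{V'}}{V'+1}\Big(\frac{U'}{V'}-w\Big)\to c_0:=\frac{c_1}{(2A^2)^{3/2}}>0.$$

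Under any protocol, the coin is independent of the collection formed by the past, $U'$, $V'$, $w$ and the belief of $A_1$ at $T_k$. For at least one outcome, the mean of $\theta_2$ under that belief is at distance at least $|R_k|/2$ from the mean of the fusion center. (If the belief has no mean, its divergence is infinite.) So $\tilde J[T_k]\ge V'R_k^2/8$ with conditional probability at least $1/2$. Lévy's lemma gives $\limsup\tilde J[t]\ge c_0^2/8$ a.s., as claimed.

The same construction separates agreement from consistency. Replace $(\log t)^{-1/4}$ by $(\log t)^{-1/8}$ in $b_t$. Then $V_t$ and $\lambda_{\min}[t]$ have order $s^{3/4}$. The variance of $U_t$ is still $O(s)$, so $U_t$ a.s. has order $s^{7/8}$ along the times $T_k$. The estimate of the fusion center is therefore unbounded. Yet (20) holds, and $J[t]\to0$ a.s.

## 6. CONCLUSION

For Gaussian linear models, we showed that running consensus reaches the belief of the fusion center exactly when $\sum_te^{-\varepsilon/\ell[t]}$ converges for every $\varepsilon>0$. This holds for almost every parameter under feedback, and for every square-summable parameter in open loop. When the condition fails, no protocol succeeds.

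With a Gaussian prior, the condition holds for all designs from a bounded set precisely when its widths are $o(1/\sqrt{\log n})$. With bounded regressors in finite dimension, $\sqrt{\log t}$ is the critical order of excitation for convergence at every parameter under feedback. For $K=\infty$, the exchanged statistics can grow in rank, and our results do not bound the size of the messages.
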